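# The Critical Temperature of the Invisible Hand Algorithm: An Exact Worst-Case Rounding Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The invisible hand algorithm of Kosowsky and Yuille solves an $N\times N$ assignment problem by minimizing a convex energy at temperature $T$ and rounding a doubly stochastic matrix. If the optimal assignment is unique and leads by $\Delta$, earlier guarantees require $T=O(\Delta/(N\log N))$. We find the exact worst-case threshold for every $N\ge3$. Rounding succeeds on all such problems when $T<\Delta/\theta_N$ and fails on some when $T>\Delta/\theta_N$, where $\theta_N=(N-1)\log3-O(N3^{-N})$ is explicit. The proof gives sharp low-temperature bounds on single entries that remain valid away from equilibrium. For a unique optimum, benefits of range $C$, and $T\le\Delta/(N\log5)$, it follows that continuous-time descent from zero prices finds the optimum after time $NC$. This order is optimal when $C\ge2\Delta\log N$.*

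**Keywords**—Assignment problem, Invisible hand algorithm, Entropic regularization, Matrix scaling, Critical temperature.

## 1. INTRODUCTION

In the assignment problem, $N$ objects are to be distributed among $N$ persons, one each. Person $i$ values object $a$ at $A_{ia}\in\mathbf R$, and we seek a permutation $\pi$ with the largest total benefit

$$B(\pi)=\sum_i A_{i\pi(i)}. \tag{1}$$

We write $B^*$ for the maximum and $\Pi^*$ for the permutation matrix of an optimal assignment. We say that $A$ *has gap* $\Delta>0$ if the optimum is unique and the runner-up has benefit $B^*-\Delta$.

The Hungarian method (Kuhn, 1955) and the auction algorithm (Bertsekas, 1981, 1990) solve the problem by attaching prices $P_a$ to the objects. Kosowsky and Yuille (1994) obtained a smooth price mechanism from statistical physics. At temperature $T=1/\beta$, its *P-Energy* and *demands* are

$$E[P]=T\sum_i\log\sum_a e^{\beta(A_{ia}-P_a)}+\sum_aP_a,\qquad S_{ia}(P)=\frac{e^{\beta(A_{ia}-P_a)}}{\sum_b e^{\beta(A_{ib}-P_b)}}. \tag{2}$$

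Their *invisible hand algorithm* is the descent

$$\frac{dP_a}{dt}=-\frac{\partial E}{\partial P_a}=\sum_iS_{ia}(P)-1. \tag{3}$$

The energy is convex and has a minimizer $\tilde P$, unique up to an additive constant. The equilibrium matrix $\tilde S=S(\tilde P)$ is the doubly stochastic scaling of $\{e^{\beta A_{ia}}\}$ (Sinkhorn, 1964).

The main result of Kosowsky and Yuille (1994, Theorem 7) concerns matrices with gap $\Delta$ at temperatures $T<\Delta/(2N\log N)$. It states that $\tilde S$ rounds to $\Pi^*$ and that $\{A_{ia}-\tilde P_a\}$ is *strictly row dominant*, meaning that the row maxima are unique and lie in distinct columns. The best later guarantee in terms of $N$ and $\Delta$ that we know of follows from Weed (2018). It reads $T<\Delta/(N\log(2eN))$ and so retains the logarithm.

We remove the logarithm and determine the best constant for each $N\ge3$. Let $\zeta_N>0$ and $\theta_N$ be defined by

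$$\zeta_N+\zeta_N^2+\dots+\zeta_N^{N-1}=\frac12,\qquad \theta_N=\log\frac{1-\zeta_N}{2\zeta_N^N}. \tag{4}$$

The theorem of Kosowsky and Yuille holds at every temperature below $\Delta/\theta_N$ and at no temperature above it.

Section 2 bounds individual demands and derives the critical temperature. Section 3 relates these bounds to earlier work. Section 4 gives upper and lower bounds on the time taken by the descent (3). Proofs are collected in the appendices.

## 2. DERIVATION AND PROOF OF THE CRITICAL TEMPERATURE

The argument has an economic reading. If one person diverts demand from their optimal object, the displaced demand must travel through the market and return to that object. It can pass through at most $N-1$ other persons, and we bound the loss of benefit that such a chain can sustain.

Prices need not be at equilibrium. We measure their imbalance by the *excess demand*

$$\varepsilon(P)=\sum_a\max\Big(0,\sum_iS_{ia}(P)-1\Big)=\tfrac12\|\nabla E[P]\|_1. \tag{5}$$

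Any $k$ objects then attract a total demand of at most $k+\varepsilon(P)$. We use a parameter $0<\zeta<1/2$ and put

$$u=\frac{\zeta}{1-\zeta},\qquad \varphi(\zeta)=\zeta+\dots+\zeta^{N-1},\qquad \zeta_*=\frac{3-\sqrt5}{2}\approx0.382. \tag{6}$$

### 2.1. A Rank-One Envelope

The first lemma is the classical construction of dual variables from optimal paths, written multiplicatively (cf. Kuhn, 1955; Olschowka & Neumaier, 1996).

**LEMMA 1.** *Let the identity be an optimal assignment. Fix an index $s$ and prices $P$, and write $S=S(P)$. There are positive numbers $x_i,y_i$, with $y_s=1$, such that*

$$S_{ia}\le x_iy_a,\qquad S_{ii}=x_iy_i\qquad\text{for all }i,a. \tag{7}$$

*Moreover, for each $i\ne s$ there is an assignment $\pi$ with $\pi(i)=s$ and*

$$S_{is}=x_i\,e^{-\beta(B^*-B(\pi))}. \tag{8}$$

*Proof.* Given in Appendix 1. ■

### 2.2. A Chain Inequality

The next lemma is the principal new step. Its first hypothesis says that a flow of size $u$ can cross each cut of a chain. The second says that whatever part of this flow cannot pass through link $k$ can bypass it.

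**LEMMA 2.** *Let $n\ge0$ and $0<\zeta\le\zeta_*$. Let $x_0,\dots,x_n$ and $y_1,\dots,y_{n+1}$ be positive, with $x_1\le\dots\le x_n$ and $x_ky_k\le1$ for $1\le k\le n$. Put $X_k=x_0+\dots+x_k$ and $Y_k=y_{k+1}+\dots+y_{n+1}$. If*

$$X_kY_k\ge u\quad(0\le k\le n),\qquad X_{k-1}Y_k\ge u-1+x_ky_k\quad(1\le k\le n), \tag{9}$$

*then $x_0\,y_{n+1}\ge u\,\zeta^n$.*

*Proof.* Given in Appendix 1. ■

At $u=1/2$ we have $\zeta=1/3$, which is the source of the constant $\log 3$.

### 2.3. Bounds on Individual Demands

Call a pair $(i,a)$ *forced* if it belongs to every optimal assignment, and *excluded* if it belongs to none. Its *margin* $\Delta_{ia}$ is the absolute difference between the best benefits attainable with and without it. If $A$ has gap $\Delta$, every pair is forced or excluded and has margin at least $\Delta$. The next two statements do not assume a unique optimum.

**THEOREM 3.** *Let $N\ge2$ and $0<\zeta\le\zeta_*$. The following hold for every benefit matrix and every price vector $P$.*

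*(a) If $(i,a)$ is forced and $e^{\beta\Delta_{ia}}\ge1+(1-2\zeta)\zeta^{-N}$, then*

$$1-S_{ia}(P)\le\varphi(\zeta)+\varepsilon(P).$$

*(b) If $(i,a)$ is excluded and $e^{\beta\Delta_{ia}}\ge(1-2\zeta)^2\zeta^{-N}$, then*

$$S_{ia}(P)\le\frac{\zeta}{1-\zeta}+\varepsilon(P).$$

*Proof.* Given in Appendix 2. ■

**COROLLARY 4.** *If $(i,a)$ is forced or excluded and $T\le\Delta_{ia}/N$, then*

$$|S_{ia}(P)-\Pi^*_{ia}|\le\frac1{e^{\beta\Delta_{ia}/N}-1}+\varepsilon(P). \tag{10}$$

*Proof.* Take $\zeta=e^{-\beta\Delta_{ia}/N}\le1/e<\zeta_*$. Both thresholds in Theorem 3 are at most $\zeta^{-N}$, and $\varphi(\zeta)\le\zeta/(1-\zeta)$. ■

Neither equilibrium bound in Theorem 3 can be lowered.

**THEOREM 5.** *Let $N\ge2$, $\Delta>0$, $T>0$ and $0<\zeta<1/2$.*

*(a) If $e^{\beta\Delta}=1+(1-2\zeta)\zeta^{-N}$, there is a sequence of matrices with gap $\Delta$, and a forced pair of margin $\Delta$, for which $1-\tilde S_{ia}\to\varphi(\zeta)$.*

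*(b) If $e^{\beta\Delta}=(1-2\zeta)^2\zeta^{-N}$, there is a sequence of matrices with gap $\Delta$, and an excluded pair of margin $\Delta$, for which $\tilde S_{ia}\to\zeta/(1-\zeta)$.*

*Proof.* Given in Appendix 2. ■

### 2.4. The Critical Temperature

We say that $S$ *rounds to* $\Pi^*$ if $|S_{ia}-\Pi^*_{ia}|<1/2$ for all $i,a$. Given $N$, $\Delta$ and $T$, define $\zeta\in(0,1/2)$ and the *tolerance* $\delta$ by

$$e^{\beta\Delta}=1+(1-2\zeta)\zeta^{-N},\qquad \delta=\tfrac12-\varphi(\zeta). \tag{11}$$

The first equation has exactly one solution, because its right side decreases from $\infty$ to $1$. We now state the main result.

**THEOREM 6.** *Let $N\ge3$ and $\Delta>0$.*

1. *If $T<\Delta/\theta_N$, then $\delta>0$. For every matrix with gap $\Delta$ and every $P$ with $\varepsilon(P)<\delta$, the matrix $S(P)$ rounds to $\Pi^*$ and $\{A_{ia}-P_a\}$ is strictly row dominant. In particular, this holds at $P=\tilde P$.*
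2. *If $T>\Delta/\theta_N$, there is a matrix with gap $\Delta$ for which $\tilde S_{ia}<1/2$ at a pair of the optimal assignment.*
3. *If $T>\Delta/((N-2)\log3)$, there is a matrix with gap $\Delta$ for which $\{A_{ia}-\tilde P_a\}$ is not row dominant, even when ties are allowed.*
4. *The constant satisfies $0<(N-1)\log3-\theta_N=O(N3^{-N})$.*

*Proof.* Given in Appendix 2. ■

Thus integer benefits with a unique optimum require only

$$T\le\frac1{(N-1)\log3}. \tag{12}$$

A slightly lower temperature gives a tolerance independent of $N$. Indeed, eqn (11) implies $\zeta\le e^{-\beta\Delta/N}$, so

$$\delta\ge\frac12-\frac1{e^{\beta\Delta/N}-1}. \tag{13}$$

In particular, $\delta\ge1/4$ whenever $T\le\Delta/(N\log5)$.

## 3. COMPARISON TO OTHER TEMPERATURE BOUNDS

### 3.1. Bounds on the Equilibrium Matrix

Kosowsky and Yuille (1994) bound the lost benefit $B^*-\sum A_{ia}\tilde S_{ia}$ by $TN\log N$. They then use Birkhoff's theorem to bound each entrywise error by that loss divided by $\Delta$. Cominetti and San Martín (1994) proved asymptotic exponential convergence for entropically penalized linear programs. Sharify, Gaubert, and Grigori (2011) gave an entrywise version for the assignment problem, with unspecified constants.

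Weed (2018, Theorem 1 and Lemma 4) showed that the lost benefit is at most $\Delta\,eN e^{-\beta\Delta/N}$ once $\beta\Delta\ge N(1+\log N)$. This gives an entrywise error of at most $eNe^{-\beta\Delta/N}$. Corollary 4 removes the factor $N$. The resulting conditions for rounding are as follows.

| Source | Rounding is guaranteed when $\Delta/T$ exceeds | At $N=100$ |
|---|---|---|
| Kosowsky and Yuille (1994) | $2N\log N$ | 921.0 |
| From Weed (2018) | $N\log(2eN)$ | 629.8 |
| Theorem 6 (optimal) | $\theta_N$ | 108.8 |

Weed (2018, Theorem 2) also used a bidiagonal example to show that a small loss of benefit can require $\beta\Delta$ of order $N$. That proof multiplies ratios of entries around one long cycle. The examples of Theorem 5 extend this idea by allowing all forward shortcuts along the cycle.

Müller, Çaycı, and Montúfar (2024) replace the exponent $\Delta/N$ by the least slope along an edge leaving the optimal vertex. This can be much larger on particular instances, but for the assignment problem their estimate starts only at $\beta\Delta\ge4N\log N$. González-Sanz and Nutz (2024) find an exact threshold for the quadratic penalty, whose solution, unlike $\tilde S$, reaches the optimum at a finite parameter.

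### 3.2. Auctions and Sinkhorn Iteration

The auction algorithm is exact when its bidding increment is below $\Delta/N$ (Bertsekas, 1990). Kosowsky and Yuille observed that the temperature plays a role similar to this increment. Theorem 6 shows that the two conditions have the same order.

Theorem 6 also does not depend on how the prices were found. Each row-normalized iterate of Sinkhorn's method has the form $S(P)$. For a matrix with gap $\Delta$ and $T\le\Delta/(N\log5)$, the iteration may therefore be stopped and rounded once the column sums have total absolute error below $1/2$.

## 4. BOUNDS ON DESCENT TIME

Let $C=\max A_{ia}-\min A_{ia}$ be the *range* of $A$, and let $P(t)$ solve eqn (3) with $P(0)=0$. Kosowsky and Yuille (1994, Theorem 10) give a time bound of order $N^5(\log N)^2C$ at temperatures below $\Delta/(64N^2(\log N)^2)$. We improve both quantities by combining Theorem 6 with the classical $1/t$ estimate for convex gradient flows (Brézis, 1973). For discrete analogues of that estimate, see Dvurechensky, Gasnikov, and Kroshnin (2018) and Wang (2026).

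**THEOREM 7.** *Let $N\ge3$, let $A$ have gap $\Delta$ and range $C$, and let $T<\Delta/\theta_N$. Then $S(P(t))$ rounds to $\Pi^*$ for all*

$$t>\min\left\{\frac{NC}{4\delta},\ \ \frac{N^2C}{4(N-1)}+\frac{3TN^2\log N}{4\delta^2}\right\}. \tag{14}$$

*In particular, $t>NC$ suffices when $T\le\Delta/(N\log5)$.*

*Proof.* Given in Appendix 3. ■

**THEOREM 8.** *Let $N\ge3$ and $C\ge2\Delta>0$. There is a matrix with gap $\Delta$ and range $C$ such that, for any $T>0$, the matrix $S(P(t))$ can round to $\Pi^*$ only if*

$$t\ge\frac{\lfloor N^2/4\rfloor}{N}\cdot\frac{(C-2\Delta)^2}{C+TN\log N}. \tag{15}$$

*Proof.* Given in Appendix 3. ■

Fix $\kappa<1$ and suppose $T\le\kappa\Delta/(N\log3)$. By eqn (13), $\delta$ is bounded away from zero, and $TN\log N\le\Delta\log N$. The worst-case time therefore has order $NC$ whenever $C\ge2\Delta\log N$. If both $N$ and $C/(\Delta\log N)$ tend to infinity, it equals

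$$\left(\tfrac14+o(1)\right)NC. \tag{16}$$

Here $t$ is the time variable of the differential equation, not a count of arithmetic operations.

## 5. CONCLUSION

For problems of size $N\ge3$ with gap $\Delta$, the worst-case critical temperature for rounding is exactly $\Delta/\theta_N$. The logarithm in earlier guarantees came from controlling each entry through the entropy of the whole matrix. It disappears when one follows the demand displaced by a single person. The same argument tolerates excess demand, which leads to the time bounds of Section 4.

Two finer questions are not settled here. The critical value of $\Delta/T$ for row dominance alone is located only between $(N-2)\log3$ and $\theta_N$. Theorem 3 covers $\zeta\le\zeta_*$, which includes the whole rounding regime for $N\ge3$ but not all higher temperatures.

## APPENDIX 1

*Proof of Lemma 1.* Give the arc $i\to a$ the weight $w_{ia}=S_{ia}/S_{ii}$, and give a walk the product of its arc weights. A simple cycle defines an assignment $\pi$ that follows the cycle and fixes all other indices. Prices cancel around the cycle, so its weight is

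$$e^{-\beta(B^*-B(\pi))}\le1. \tag{A.1}$$

Let $y_a$ be the greatest weight of a simple path from $s$ to $a$, with $y_s=1$. Removing a cycle from a walk cannot decrease its weight, so $y_iw_{ia}\le y_a$ for all $i,a$. Setting $x_i=S_{ii}/y_i$ gives eqn (7).

For $i\ne s$, close a best path from $s$ to $i$ with the arc $i\to s$. The result is a simple cycle of weight $y_iw_{is}=S_{is}/x_i$. Equation (A.1) now gives eqn (8). ■

*Proof of Lemma 2.* The condition $\zeta\le\zeta_*$ is equivalent to $u(1+u)\le1$, and $1/\zeta=(1+u)/u$. Define

$$\xi_k=x_kY_{k-1},\qquad \eta_0=u,\qquad \eta_k=\max(u,\ \xi_k-1+u)\quad(1\le k\le n).$$

Adding $x_kY_k$ to the second inequality of eqn (9) gives $X_kY_k\ge u-1+\xi_k$. With the first inequality, this yields

$$X_kY_k\ge\eta_k\qquad(0\le k\le n). \tag{A.2}$$

For $k\ge2$, the ordering of the $x_k$ gives

$$\xi_k\ge x_{k-1}Y_{k-1}=\xi_{k-1}-x_{k-1}y_{k-1}\ge\xi_{k-1}-1.$$

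Since also $\eta_1\ge\eta_0$, we have

$$\eta_k\ge\max(u,\ \eta_{k-1}-1)\qquad(1\le k\le n). \tag{A.3}$$

We claim that $X_k/(1+\eta_k)$ grows by a factor of at most $1/\zeta$ at each step. Fix $k\ge1$, and write $\eta=\eta_{k-1}$ and $\eta'=\eta_k$. By eqn (A.2),

$$\frac{X_k}{X_{k-1}}=1+\frac{\xi_k}{X_{k-1}Y_{k-1}}\le\frac{\eta+\eta'+1-u}{\eta}.$$

The growth factor is therefore at most

$$G=\left(1+\frac{\eta-u}{1+\eta'}\right)\left(1+\frac1\eta\right).$$

Here $\eta\ge u$, and $1+\eta'\ge\max(1+u,\eta)$ by eqn (A.3).

If $\eta\le1+u$, then $u\le\eta\le1/u$, and so

$$G\le\frac{2+\eta+1/\eta}{1+u}\le\frac{2+u+1/u}{1+u}=\frac1\zeta.$$

If $\eta>1+u$, put $r=1/\eta$, so that $G\le(2-ur)(1+r)$. This expression increases on $0\le r\le1$, since its derivative is at least $2-3u>0$. Evaluating it at $r=1/(1+u)$ gives

$$G\le\frac{(2+u)^2}{(1+u)^2}\le\frac1\zeta,$$

where the last inequality follows from $(1+u)^3-u(2+u)^2=1-u-u^2\ge0$. This proves the claim.

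Iterating gives $X_n\le\zeta^{-n}x_0(1+\eta_n)/(1+u)$. Finally, eqn (A.2) and $\eta_n\ge u$ imply

$$x_0y_{n+1}=x_0Y_n\ge\frac{x_0\eta_n}{X_n}\ge\zeta^n(1+u)\frac{\eta_n}{1+\eta_n}\ge u\zeta^n.\qquad■$$

## APPENDIX 2

*Proof of Theorem 3.* Relabel the objects so that the identity is optimal. Write $S=S(P)$ and $\varepsilon=\varepsilon(P)$. All further relabelings apply to persons and objects together.

(a) Label the forced pair $(0,0)$ and apply Lemma 1 with $s=0$, so that $x_0=S_{00}$. Put $n=N-1$, and label the other indices so that $x_1\le\dots\le x_n$. Note that $x_ky_k=S_{kk}\le1$.

Let $q=[1+(1-2\zeta)\zeta^{-N}]^{-1}<1$ and $\varphi=\varphi(\zeta)$. Summing the geometric series gives $1-\varphi=(1-2\zeta+\zeta^N)/(1-\zeta)$, and hence

$$q(1-\varphi)=u\zeta^n=u-\varphi. \tag{A.4}$$

Suppose, for a contradiction, that $f=1-S_{00}-\varepsilon$ exceeds $\varphi$. Set

$$y_{n+1}=q(1-f)/x_0\ge q.$$

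An assignment that gives object $0$ to a person $i\ne0$ loses at least $\Delta_{00}$. Thus eqn (8) gives $S_{i0}\le x_iq\le x_iy_{n+1}$ for $i\ne0$.

Persons $0,\dots,k$ have total demand $k+1$. At most $k+\varepsilon$ of it goes to objects $1,\dots,k$, and $S_{00}$ goes to the pair $(0,0)$. The remainder is at least $f$. It lies on pairs $(i,a)$ with $i\le k<a$ and on pairs $(i,0)$ with $1\le i\le k$. Therefore

$$X_kY_k-x_0y_{n+1}\ge f.$$

For $k\ge1$, persons $0,\dots,k-1$ have total demand $k$, of which at most $k+\varepsilon-S_{kk}$ goes to objects $1,\dots,k$. The same count gives

$$X_{k-1}Y_k-x_0y_{n+1}\ge f-1+x_ky_k.$$

By eqn (A.4),

$$f+x_0y_{n+1}=f+q(1-f)\ge\varphi+q(1-\varphi)=u,$$

so eqn (9) holds. Lemma 2 yields $q(1-f)\ge u\zeta^n=q(1-\varphi)$, contradicting $f>\varphi$.

(b) Put $n=N-2$ and label the excluded pair $(n+1,0)$. Apply Lemma 1 with $s=0$, and label the remaining indices so that $x_1\le\dots\le x_n$. Suppose that $\sigma=S_{n+1,0}>u+\varepsilon$.

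Persons $0,\dots,k$ place at most $k+1+\varepsilon-\sigma$ on objects $0,\dots,k$. They therefore place at least $\sigma-\varepsilon$ on objects $k+1,\dots,n+1$. For $k\ge1$, persons $0,\dots,k-1$ place at most $k+1+\varepsilon-\sigma-S_{kk}$ on objects $0,\dots,k$, and thus at least $\sigma-\varepsilon-1+S_{kk}$ on the rest. By eqn (7), both inequalities in eqn (9) hold. Hence $x_0y_{n+1}\ge u\zeta^n$.

On the other hand, $x_0=S_{00}\le1+\varepsilon-\sigma<1-u$, and $S_{n+1,n+1}\le1-\sigma<1-u$. Equation (8) and the hypothesis give

$$x_{n+1}\ge\sigma e^{\beta\Delta_{n+1,0}}>u\,\frac{(1-2\zeta)^2}{\zeta^N}=\frac{(1-u)^2}{u\zeta^n}.$$

Consequently $x_0y_{n+1}=S_{00}S_{n+1,n+1}/x_{n+1}<u\zeta^n$, a contradiction. ■

*Proof of Theorem 5.* We specify benefits on a set $\Omega$ of pairs and give every other pair the benefit $-L$, where $L\ge\Delta$. Suppose there are positive $x_i,y_a$, independent of $L$, such that the matrix

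$$\hat S_{ia}=\begin{cases}x_iy_ae^{\beta A_{ia}},&(i,a)\in\Omega,\\0,&\text{otherwise}\end{cases}$$

is doubly stochastic. We first check that $\tilde S\to\hat S$ as $L\to\infty$.

Put $K_{ia}=x_iy_ae^{\beta A_{ia}}$ for all pairs. The quantity $\log(\tilde S_{ia}/K_{ia})$ is a row term plus a column term, while $\tilde S-\hat S$ has zero row and column sums. Thus $\sum_{i,a}(\tilde S_{ia}-\hat S_{ia})\log(\tilde S_{ia}/K_{ia})=0$. Since the logarithm has slope at least $1$ on $(0,1]$,

$$\sum_\Omega(\tilde S_{ia}-\hat S_{ia})^2\le\sum_\Omega(\tilde S_{ia}-\hat S_{ia})\log\frac{\tilde S_{ia}}{\hat S_{ia}}=\sum_{\Omega^c}\tilde S_{ia}\log\frac{K_{ia}}{\tilde S_{ia}}\le\sum_{\Omega^c}K_{ia}\to0.$$

Convergence outside $\Omega$ follows from the row sums.

Both examples use the numbers

$$x_0=1,\qquad x_k=(1-\zeta)\zeta^{-k},\quad y_k=\zeta^k\quad(1\le k\le n),\qquad y_{n+1}=u\zeta^n. \tag{A.5}$$

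For these, $X_k=\zeta^{-k}$ and $Y_k=u\zeta^k$. Consider the array with rows $0,\dots,n$, columns $1,\dots,n+1$, and entries $x_iy_a$ for $i\le a$ and zero elsewhere. For $1\le k\le n$, row $k$ sums to $x_kY_{k-1}=1$ and column $k$ sums to $X_ky_k=1$. Row $0$ and column $n+1$ each sum to $u$.

(a) Take $n=N-1$, with persons $0,\dots,n$ and objects $1,\dots,n+1$. Let $\Omega=\{(i,a):i\le a\}$. Set $A_{0,n+1}=\Delta$, and set $A_{ia}=0$ elsewhere on $\Omega$.

The assignment $0\mapsto n+1$, $k\mapsto k$ has benefit $\Delta$. Any other assignment avoids $(0,n+1)$ or uses a pair outside $\Omega$, so its benefit is at most $0$. The assignment $i\mapsto i+1$ attains $0$. Thus the gap and the margin of $(0,n+1)$ both equal $\Delta$.

By eqn (A.4), which is valid for all $0<\zeta<1/2$, the factor $e^{\beta\Delta}$ changes the corner entry of the array from $u-\varphi$ to $1-\varphi$. Hence $\hat S$ is doubly stochastic and has the required entry.

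(b) Take $n=N-2$, with persons and objects $0,\dots,n+1$. Let $\Omega$ consist of the pairs with $i\le a$, each of benefit $0$, and the pair $(n+1,0)$, of benefit $-\Delta$.

The identity has benefit $0$, and every other assignment uses a pair below the diagonal. Exchanging $0$ and $n+1$ gives benefit $-\Delta$. Thus the gap and the margin of $(n+1,0)$ both equal $\Delta$.

Supplement eqn (A.5) with $y_0=1-u$ and $x_{n+1}=(1-u)/y_{n+1}$. The three entries added to the array are

$$\hat S_{00}=\hat S_{n+1,n+1}=1-u,\qquad \hat S_{n+1,0}=\frac{(1-u)^2}{u\zeta^n}e^{-\beta\Delta}=u.$$

Again $\hat S$ is doubly stochastic and has the required entry. ■

*Proof of Theorem 6.* The function $\varphi$ is increasing, with $\varphi(1/3)<1/2$ and $\varphi(\zeta)\ge\zeta+\zeta^2$. Therefore

$$\frac13<\zeta_N\le\frac{\sqrt3-1}{2}<\zeta_*. \tag{A.6}$$

The equation $\varphi(\zeta_N)=1/2$ gives $3\zeta_N-1=2\zeta_N^N$, and hence $1+(1-2\zeta_N)\zeta_N^{-N}=e^{\theta_N}$.

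If $\beta\Delta>\theta_N$, the solution of eqn (11) satisfies $\zeta<\zeta_N$, so $\delta>0$. When $\varepsilon(P)<\delta$, Theorem 3(a) shows that every optimal pair has demand above $1/2$. All other entries are then below $1/2$. Within a row, $S_{ia}$ is ordered as $A_{ia}-P_a$, which gives strict row dominance. This proves part 1.

If $\beta\Delta<\theta_N$, then $\zeta>\zeta_N$ and $\varphi(\zeta)>1/2$. Theorem 5(a) gives part 2.

The function $(1-2\zeta)^2\zeta^{-N}$ decreases from $3^{N-2}$ to $0$ on $[1/3,1/2]$. If $\beta\Delta<(N-2)\log3$, Theorem 5(b) therefore supplies an excluded pair with $\tilde S_{ia}>1/2$. This pair is the unique maximum in its row of $\{A_{ia}-\tilde P_a\}$. An assignment consisting of row maxima would be optimal and would contain this pair, which is impossible. This proves part 3.

Finally,

$$(N-1)\log3-\theta_N=N\log(3\zeta_N)-\log\frac{3(1-\zeta_N)}2,$$

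which is positive by eqn (A.6). That equation also shows that $N(3\zeta_N-1)=2N\zeta_N^N$ is bounded. Hence $(3\zeta_N)^N$ is bounded and $3\zeta_N-1=O(3^{-N})$. Part 4 follows. ■

## APPENDIX 3

Taking logarithms in eqn (2) shows that, for every assignment $\pi$,

$$E[P]=B(\pi)-T\sum_i\log S_{i\pi(i)}(P). \tag{A.7}$$

In particular, $E\ge B^*$. Along the descent, write $g(t)=\nabla E[P(t)]$. Then $dE/dt=-\|g\|_2^2$, and convexity implies that $\|g\|_2$ is nonincreasing. Also $\varepsilon(P(t))\le\frac12\sqrt N\|g(t)\|_2$.

*Proof of Theorem 7.* At equilibrium, $e^{\beta\tilde P_a}=\sum_ie^{\beta A_{ia}}/Z_i$, where $Z_i=\sum_be^{\beta(A_{ib}-\tilde P_b)}$. Thus any two equilibrium prices differ by at most $C$, and we may translate $\tilde P$ so that $\|\tilde P\|_2\le\sqrt N\,C/2$.

The standard Lyapunov function

$$V=t^2\|g\|_2^2+2t\,(E[P]-E[\tilde P])+\|P-\tilde P\|_2^2$$

satisfies, by convexity,

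$$\frac{dV}{dt}=t^2\frac{d}{dt}\|g\|_2^2+2\big(E[P]-E[\tilde P]-g\cdot(P-\tilde P)\big)\le0.$$

Hence $t\|g(t)\|_2\le\sqrt N\,C/2$, and

$$\varepsilon(P(t))\le\frac{NC}{4t}. \tag{A.8}$$

Theorem 6 now gives the first bound in eqn (14). With eqn (13), it also gives the final assertion of the theorem.

For the second bound, put $t_0=N^2C/(4(N-1))$, so that $\varepsilon(P(t_0))\le1-1/N$. We apply Hall's theorem to a nearly doubly stochastic matrix, as in Linial, Samorodnitsky, and Wigderson (2000). Call an entry of $S(P(t_0))$ large if it is at least $N^{-3}$. The other entries sum to less than $1/N$. If the large entries of some $k$ rows lay within $k-1$ columns, those rows would have total demand less than

$$(k-1)+(1-1/N)+1/N=k,$$

which is impossible. So some assignment uses only large entries, and eqn (A.7) gives $E[P(t_0)]\le B^*+3TN\log N$.

For $t>t_0$, it follows that $(t-t_0)\|g(t)\|_2^2\le3TN\log N$. Therefore

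$$\varepsilon(P(t))^2\le\frac{3TN^2\log N}{4(t-t_0)},$$

and Theorem 6 gives the second bound. ■

*Proof of Theorem 8.* Put $k=\lfloor N/2\rfloor$ and $r=k+1$. Define

$$A_{ii}=C\quad(i\ne r),\qquad A_{ra}=C-\Delta\quad(a\le k),\qquad A_{jr}=C-\Delta\quad(j>r),$$

and set all remaining entries to zero. The range is $C$.

Relative to the identity, each displaced person other than $r$ loses at least $\Delta$. Person $r$ gains only by taking an object $a\le k$. That gain is $C-\Delta$, and person $a$ then loses $C$. Exchanging $r$ and $1$ loses exactly $\Delta$. Thus the identity is optimal, with gap $\Delta$ and $B^*=(N-1)C$.

We have

$$E[0]\le\sum_i\max_aA_{ia}+TN\log N\le B^*+C+TN\log N.$$

The Cauchy–Schwarz inequality and $E\ge B^*$ then give

$$\|P(t)\|_2^2\le t\int_0^t\|g(\tau)\|_2^2\,d\tau\le t\,(C+TN\log N). \tag{A.9}$$

If $S(P)$ rounds to the identity, each person prefers their own object at prices $P$. Row $r$ gives $P_a\ge P_r+C-\Delta$ for $a\le k$, and row $j>r$ gives $P_j\le P_r+\Delta$. So $P_a-P_j\ge C-2\Delta$ whenever $a\le k<j$. Consequently,

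$$N\|P\|_2^2\ge\sum_{a<j}(P_a-P_j)^2\ge k(N-k)(C-2\Delta)^2.$$

Since $k(N-k)=\lfloor N^2/4\rfloor$, comparison with eqn (A.9) proves eqn (15). ■
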